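# Learning Mixtures of Product Distributions with Separation and Spreading Independent of the Mixing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixtures of $T$ product distributions over $\mathbf R^n$ with smallest mixing weight $w_{\min}$. Chaudhuri and Rao cluster such mixtures under a spreading condition at separation of order $\sigma\sqrt{T\log\Lambda}$, where $\sigma$ is the largest directional standard deviation of a component and $\Lambda$ is polynomial in $1/w_{\min}$. Under a stronger spreading condition they replace $\sigma$ by $\sigma_*$, the largest standard deviation within the subspace of the centers.

We remove the mixing weights from both conditions and reduce $\sqrt T$ to the optimal $\sqrt{\log T}$. If every vector in the subspace of the centers is spread over $O(\log T)$ coordinates, then separation $c\sigma_*\sqrt{\log T}$ suffices for *every* constant $c>0$, and for arbitrary product distributions of finite variance. If only the differences of the centers are spread, over $\mathrm{poly}(T)$ coordinates, then separation $c\sigma\sqrt{\log T}$ suffices for binary product distributions and axis-aligned Gaussians.

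The algorithm runs in polynomial time and recovers all weights, centers and marginals, even when no classifier can recognize the points of a rare component. For binary and Gaussian components it classifies with nearly the Bayes error.

## 1 Introduction

Data from $T$ hidden sources are commonly modelled by a mixture $\sum_i w_iD_i$. Efficient algorithms for recovering the sources usually assume that their centers are far apart, and the distance they need grows as the smallest weight shrinks. For projection onto the directions of largest variance, it grows like $\sigma/\sqrt{w_{\min}}$ [AM05].

Chaudhuri and Rao [CR08a] argued that the weights should affect only the number of samples, and that noise outside the subspace $\mathcal C$ of the centers should not matter. For product distributions they made the dependence on the weights logarithmic, using the covariances between two halves of the coordinates.

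The remaining logarithm cannot be removed by a method that first labels the points. At separation much below $\sigma\sqrt{\log(1/w_{\min})}$, a rare component can lie under the tail of a common one, and even the Bayes classifier then mislabels almost all of its points.

In this paper we learn the components without labelling any point. The table compares the hypotheses. Here $c>0$ is any constant, and our implied constants depend on $c$.

| | Spreading | Squared separation | Components |
|---|---|---|---|
| [CR08a], Thm. 2(2) | all of $\mathcal C$: $32T\log(\sigma/\sigma_*)$ | $150\sigma_*^2T\log(n\Lambda)$ | Gaussian |
| This paper | all of $\mathcal C$: $O(\log T)$ | $c\sigma_*^2\log T$ | finite variance |
| [CR08a], Thm. 2(1) | pairs: $49T\log\Lambda$ | $59\sigma^2T\log(n\Lambda)$ | binary, Gaussian |
| This paper | pairs: $O(T^4\log^3T)$ | $c\sigma^2\log T$ | bounded, Gaussian |

For $\sigma\ge2\sigma_*$ and large $T$, the second row improves every entry of the first. The fourth row improves the separation of the third and has no dependence on the weights or the dimension. However, it asks for more spreading unless $\log\Lambda$ is large.

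The algorithm rests on two ideas. The first is a search for the centers that uses only the *span* of their tensor powers of order $O(\log T)$. A span does not depend on the weights, so we may estimate it with enough samples and then forget them. The search yields features whose means under the components are robustly linearly independent.

The second idea is a way to estimate these powers with bias far below $w_{\min}$ when the marginals are unknown. Under pairwise spreading, a few unidentified coordinates may violate the linear structure of the rest. We then have a noisy estimator with negligible bias and a precise estimator with some bias. We expand the tensor powers of the first around the second and truncate the expansion.

### Related Work

Sum-of-squares and related methods [HL18, KSS18, DKS18] cluster in polynomial time at separation $\sigma w_{\min}^{-\gamma}$ for constant $\gamma>0$, and in quasi-polynomial time at separation $\sigma\sqrt{\log(1/w_{\min})}$. Li and Liu [LL22] obtain polynomial time for identity-covariance Gaussians at separation $\log^{1/2+\gamma}(T/w_{\min})$. Diakonikolas and Kane [DK24] reach a large constant times $\sqrt{\log T}$ for uniform weights and comparable distances. For the same family, [TH26] gives polynomial-time density estimation without separation, but does not recover the components. The method of [KKLZ26] needs no separation for translates of a known distribution with slow Fourier decay. These last four works use knowledge of the noise distribution.

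For unknown product distributions, the algorithms of [FOS05, CM19] need no separation but take time $n^{\mathrm{poly}(T)}$. The stronger spreading condition is also called incoherence. Under it, [AHK12, JO14] run in polynomial time when the centers are robustly linearly independent, and [SW15] allows dependent binary centers in quasi-polynomial time. We assume no linear independence.

Several of our tools are borrowed.

- Iterated implicit projection (Lemma 4) is from [LL22, DK24], and coarse-to-fine localization appears in [LL22].
- Covering the zero set of the polynomials that vanish on the centers is the approach of [DK20]. Rounding by Gaussian contraction follows [BKS15, MSS16].
- Selecting on one view while estimating on another, and tapering a Hermite series, also appear in [TH26].
- Lemma 10 is a stable form of an argument in [SCPW12]. The leverage arguments in Lemma 12 follow [CLM+15].
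- The coordinatewise embedding of Gaussians follows [CR08b, RR07], and the final three-view step follows [AHK12].

### Discussion

**The Separation.** At separation $o(\sqrt{\log T})$, uniform mixtures of standard Gaussians can require superpolynomially many samples [RV17]. Embed such an instance isometrically by repeating each coordinate $\mathrm{poly}(T)$ times, and add independent noise in the orthogonal complement. Both spreading conditions then hold. So the order $\sqrt{\log T}$ is optimal in both of our results.

**Limitations.** The exponents of our polynomials are large constants. We do not know whether pairwise spreading over $O(T\log T)$ coordinates suffices at our separation.

## 2 A Summary of Our Results

Indices $f,g$ denote coordinates and $i,j$ denote components. We write $x^f$ for a coordinate of $x$ and $x_B$ for its restriction to a set $B$. Norms are Euclidean for vectors and tensors, and operator norms for matrices.

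**Centers and Variances.** The mixture has $T\ge2$ product components $D_i$, with means $\mu_i$ and weights $w_i\ge w$. Let $\mathcal C=\mathrm{span}\{\mu_i-\mu_j\}$. The positive numbers $\sigma^2$ and $\sigma_*^2$ bound the variance of each $D_i$ along all directions and along directions in $\mathcal C$, respectively. The number $\sigma_{\max}^2\ge\sigma_*^2$ bounds the directional variances of the whole mixture. The algorithm is given $T$ and the bounds appearing in each theorem. We count arithmetic operations on reals.

**Spread and Trimmed Distance.** A vector $v$ has spread $S$ if $\|v\|^2\ge S\max_f(v^f)^2$. We write $\bar d_S(\mu_i,\mu_j)$ for the sum of the terms $(\mu_i^f-\mu_j^f)^2$ with the $S$ largest omitted.

**Condition Number.** The condition number of densities $P_1,\dots,P_T$ is
$$\sup_{a\ne0}\ \|a\|_1\Big/\Big\|\sum_ja_jP_j\Big\|_{L^1}.$$
If some classifier is correct with probability at least $3/4$ under each $P_j$, this number is at most $2$. Indeed, the confusion matrix $M$ satisfies $\|\sum_j a_jP_j\|_{L^1}\ge\|a^{\mathsf T}M\|_1\ge\|a\|_1/2$.

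Suppose that points $\theta_j$ have squared distances at least $\Delta$. Under $N(\theta_j,\alpha I)$, the nearest-center rule errs with probability at most $Te^{-\Delta/(8\alpha)}$. Therefore
$$\text{the }N(\theta_j,\alpha I)\text{ have condition number at most }2\text{ for }\alpha=\min\Big(1,\frac{\Delta}{8\log4T}\Big).\tag{1}$$

**A Formal Statement of the Results.** Throughout, $C$ is a sufficiently large absolute constant and $\epsilon\in(0,1)$. The first theorem assumes no separation.

**Theorem 1 (Locating centers)** *Let $t\ge C\log T$ be an integer, and let every vector in $\mathcal C$ have spread $1600t$. In time $e^{O(t)}\mathrm{poly}(n,1/w,1/\epsilon,\sigma_{\max}/\sigma_*)$, with probability $0.9$, one can find:*

1. *an affine subspace of dimension less than $T$ that passes within $\epsilon\sigma_*$ of every center, and along which every $D_i$ has variance at most $(1+\epsilon)\sigma_*^2$;*
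2. *a set of at most $T$ points at Hausdorff distance $O(\sigma_*\sqrt t\,w^{-1/(8t)})$ from the set of centers.*

**Theorem 2 (Learning)** *Suppose that one of the following holds.*

1. *The $D_i$ are product distributions of finite variance. For some $\alpha\in(0,1]$, the Gaussians $N(\mu_i,\alpha\sigma_*^2I)$ have condition number at most $\kappa$. Every vector in $\mathcal C$ has spread $CL$, where $L=\alpha^{-1}\log(T\kappa)$.*
2. *The $D_i$ are axis-aligned Gaussians, or are product distributions on $[0,1]^n$ and $\sigma=1$. For some $\Delta>0$ and all $i\ne j$, $\bar d_S(\mu_i,\mu_j)\ge\Delta\sigma^2$, where $L=\log T+(\log^2T)/\Delta$ and $S=\lceil CT^4L^3\rceil$.*

*Then, with probability $0.9$ and up to relabelling, Algorithm* ZOOM-LEARN *finds every weight to within $\epsilon$, and the distribution function of every marginal of every $D_i$ uniformly to within $\epsilon$. It finds every center to within $\epsilon\sigma_*$ in case 1 and $\epsilon\sigma$ in case 2. Its time and sample size are $e^{O(L)}\mathrm{poly}(n,1/w,1/\epsilon)$, multiplied in case 1 by $\mathrm{poly}(\sigma_{\max}/\sigma_*)$.*

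The Gaussians in case 1 only describe the geometry of the centers. The components themselves need not be Gaussian.

**Corollary 3 (Clustering)** *Fix $c>0$. There is a constant $C_c$ such that the conclusion of Theorem 2 holds in polynomial time in both of the following situations.*

1. *The $D_i$ have finite variance, $\|\mu_i-\mu_j\|^2\ge c\sigma_*^2\log T$ for $i\ne j$, and every vector in $\mathcal C$ has spread $C_c\log T$.*
2. *The $D_i$ are as in case 2, and $\bar d_S(\mu_i,\mu_j)\ge c\sigma^2\log T$ for $i\ne j$, with $S=\lceil C_cT^4\log^3T\rceil$.*

*For binary product distributions and axis-aligned Gaussians, we also obtain each $D_i$ to within $\epsilon$ in total variation, and a classifier whose error exceeds the Bayes error by at most $\epsilon$.*

Exact clustering follows when the separation permits it. For Gaussians at squared separation $8\sigma_*^2\log(TN/\epsilon)$, the Bayes error is at most $\epsilon/N$. Running at accuracy $\epsilon/N$ then labels $N$ fresh points correctly with probability $1-2\epsilon$.

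**A Note on the Spread in Case 1.** The spread $CL$ cannot in general be replaced by $o(L)$. For even $n$, a finite difference of order $n+1$ gives
$$\sum_{k=0}^{n+1}(-1)^k\binom{n+1}k\,\mathrm{Bernoulli}\Big(\frac k{n+1}\Big)^{\otimes n}=0.$$
The even and odd terms therefore define the same distribution with different centers, and both have spread $n$. In units of $\sigma_*=1/2$, the centers of each mixture are collinear with spacing $\delta\ge2/\sqrt n$. Taking Fourier transforms gives $\|\sum_ja_jN(j\delta,1)\|_{L^1}\ge e^{-\pi^2/(2\delta^2)}\|a\|_2$. Hence $L=O(n)$ with $\alpha=1$.

## 3 Algorithm ZOOM-LEARN

Fix an integer $t$ that is at least a large constant times $\log T$. For Theorem 2, $t$ is a large constant multiple of $L$. We write $\mathbf E_j$ for expectation under $D_j$ and $\mathbf E$ for expectation under the mixture. *Polynomial* means $(e^tn/(w\epsilon))^{O(1)}$, multiplied by $(\sigma_{\max}/\sigma_*)^{O(1)}$ when all of $\mathcal C$ is assumed spread.

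The search for the centers sees the data only through the following interface. In it, $C_0\ge2$ is an absolute constant supplied by Section 4.2.

**Probes.** A *probe of accuracy $\zeta$* on a set $\mathcal F$ of coordinates consists of unknown points $\theta_1,\dots,\theta_T\in\mathbf R^m$, with $m\le T$ and a known polynomial bound on their norms, together with two procedures. The procedures read disjoint parts of $x_{\mathcal F}$ and run in expected polynomial time.

**(P1)** Given $z\in\mathbf R^m$ and a unit vector $e$, the first procedure returns numbers $\xi_1,\dots,\xi_{16t}$ that are independent under each $D_j$. For all $j$ and all real $\lambda$,
$$\operatorname{avg}_b(\mathbf E_j\xi_b-\lambda)^2\le24(\|\theta_j-z-\lambda e\|+1)^2,\qquad\operatorname{avg}_b\mathrm{Var}_j\,\xi_b\le C_0t.$$
We write $\xi(z,e)$ for their median.

**(P2)** Given $z$, $R\ge\sqrt t$ and $k\le2t$, the second procedure returns a random tensor $Y_k$, written as a sum of at most $4^t$ rank-one terms. With $u_j=(1,(\theta_j-z)/R)$, for all $j$ and all unit tensors $\phi$,
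$$\|\mathbf E_jY_k-u_j^{\otimes k}\|\le\zeta\|u_j\|^k,\qquad\mathbf E_j\langle\phi,Y_k\rangle^2\le C_0^t\zeta^{-2}\|u_j\|^{2k}.$$

**Algorithm ZOOM-LEARN:**

1. Divide the coordinates at random into three groups, and build a probe on each.
2. Run ZOOM-FEATURES on each probe, obtaining feature maps $\Psi^1,\Psi^2,\Psi^3$.
3. Estimate $\mathbf E[\Psi^1\otimes\Psi^2\otimes\Psi^3]$ and decompose it into $T$ rank-one terms.
4. Read off the weights, and solve linear systems for the marginals.

The subroutine uses the parameters
$$s=\sqrt{512C_0t},\qquad r=40s,\qquad K=(4/w)^{1/(8t)},\qquad h=\lceil\log_2(402000K)\rceil.$$
It starts with $Z=\{0\}$. The initial $\rho$ is the least number $2^{J+h}r/1000$, with $J\ge0$ an integer, that exceeds the bound on the $\|\theta_j\|$.

**Algorithm ZOOM-FEATURES:**

**Step 1: Plant.** Make each point of $Z$ the root of a tree. Set $Z_0=Z$, and give depth $k$ the radius $R_k=1000\rho/2^k$. Apply Steps 2–4 to every node.

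**Step 2: Filter.** A node $z$ at depth $l$ inherits lists $Z_0,\dots,Z_l$ from its path. Define $\chi(x)=1$ if
$$\xi(z,e)\le14R_l+R_k/10$$
for every $k\le l$ and every unit vector $e$ pointing from $z$ to a point of $Z_k\setminus\{z\}$. Otherwise $\chi(x)=0$.

**Step 3: Project.** Compute the map $\Gamma$ of Lemma 4 for $(z,R_l,\chi)$.

**Step 4: Branch.** If $l<h$, compute the list $Z_{l+1}$ of Lemma 5. Its points within $R_l/4$ of $z$ are the children of $z$.

**Step 5: Prune.** At each node of depth $h$, estimate $\mathbf E\chi$ to within $w/8$, and keep the node if the estimate is at least $3w/8$. Replace $Z$ by a maximal set of kept nodes with pairwise distances greater than $200KR_h$. If $R_h>r$, halve $\rho$ and return to Step 1.

**Step 6: Output.** Output $Z$ and the feature map $\Psi$. This map concatenates the constant $1$ with the vectors $\chi\,\Gamma Y_t$ of all depth-$h$ nodes of the last round.

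## 4 Analysis of Algorithm ZOOM-LEARN

**Notation.** For vectors $a_f$ we put $K_B=\sum_{f\in B}a_fa_f^{\mathsf T}$. The accuracies $\zeta$ and $\eta$ are inverse polynomials. We first choose $\zeta$ small enough for Section 4.1, and then choose $\eta$ small enough for Sections 4.2 and 4.3.

Every expectation we estimate is that of a statistic with polynomial second moment. Using fresh samples and medians of means, all estimates reach any prescribed inverse-polynomial accuracy with total failure probability below $0.01$. We assume that they do.

We use three standard facts.

**Fact A.** *Let $M=\sum_jv_jv_j^{\mathsf T}$, and let $\hat M$ be symmetric with $\|\hat M-M\|\le\tau^2<1$. Let $\Pi$ project onto the eigenvectors of $\hat M$ with eigenvalue above $\tau$. Then $\operatorname{rank}\Pi\le\operatorname{rank}M$ and $\|(I-\Pi)v_j\|^2\le2\tau$. Every unit vector in the range of $\Pi$ is within $\tau$ of the range of $M$.*

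The first claim is Weyl's inequality. The second follows from $(I-\Pi)M(I-\Pi)\preceq2\tau I$. For the third, write the vector as $\hat Mv$ with $\|v\|\le1/\tau$ and compare it with $Mv$.

**Fact B** [Tro12]. *Let $a_f\in\mathbf R^m$ satisfy $\|a_f\|^2\le\ell$ and $K_{\mathcal R}\preceq I$. Let $B$ contain each $f\in\mathcal R$ independently with probability $p$. For symmetric $A$,*
$$\mathbf E\operatorname{tr}\exp(A+K_B/\ell)\le e^{2p/\ell}\operatorname{tr}\exp A.$$
*If $K_{\mathcal R}=I$, then $K_B\succeq pI/2$ except with probability $me^{-p/(8\ell)}$.*

**Fact C** [BCMV14, Theorem 2.3]. *Let three matrices with $T$ columns $a_j,b_j,c_j$ and at most $N$ rows have all $T$ singular values in $[1/N,N]$. Given $\sum_ja_j\otimes b_j\otimes c_j$ to accuracy $(\epsilon/N)^{O(1)}$, a randomized algorithm running in time $\mathrm{poly}(N/\epsilon)$ returns its rank-one terms to within $\epsilon$, with probability $0.99$.*

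**Proof Structure.** Section 4.1 assumes a probe, and shows that ZOOM-FEATURES locates the $\theta_j$ and produces features with independent means. Section 4.2 builds probes from samples of the mixture. Section 4.3 combines the two.

### 4.1 Working with a Given Probe

At a node $z$ of radius $R$, put $d_j=\|\theta_j-z\|$. Call the filter $\chi$ *valid* if
$$\mathbf E_j\chi\ge\tfrac12\ \text{ whenever }d_j\le R,\qquad\mathbf E_j\chi\le(100R/d_j)^{8t}\ \text{ for all }j.$$
Since $\|u_j\|\le1+d_j/R$, validity implies
$$\mathbf E_j[\chi]\,\|u_j\|^k\le101^k\qquad\text{for }k\le8t.\tag{2}$$
Under each $D_j$, the variables $\chi$ and $Y_k$ are independent, because they read disjoint coordinates.

We first show that a valid filter gives access to the span of the tensors $u_j^{\otimes t}$. Put $\gamma=2^{-7t}$.

**Lemma 4** *Given a valid filter, one can compute in polynomial time a map $\Gamma$ on $(\mathbf R^{m+1})^{\otimes t}$ with at most $T$ orthonormal rows. It can be applied to rank-one tensors in polynomial time. Each row is within $\gamma$ of a symmetric tensor, and for all $j$,*
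$$\mathbf E_j[\chi]\,\|(I-\Gamma^{\mathsf T}\Gamma)u_j^{\otimes t}\|\le\gamma.$$

**Proof:** Put $\omega_j=w_j\mathbf E_j\chi$ and $\Gamma_0=1$. Given $\Gamma_{k-1}$, let
$$G_k=\Gamma_{k-1}\otimes I,\qquad M_k=\sum_j\omega_j(G_ku_j^{\otimes k})(G_ku_j^{\otimes k})^{\mathsf T}.$$
The matrix $M_k$ has at most $T(m+1)$ rows. By (P2) and (2), the statistic $\chi\,(G_k\otimes G_k)Y_{2k}$ has mean within $101^{2t}\zeta$ of $M_k$, and its entries have polynomial second moments. For small $\zeta$ we therefore obtain a symmetric $\hat M_k$ within $\tau^2$ of $M_k$, where $\tau$ is chosen below.

For $k<t$, let the columns of $V_k$ be the eigenvectors of $\hat M_k$ with eigenvalue above $\tau$, and set $\Gamma_k=V_k^{\mathsf T}G_k$. The part of $u_j^{\otimes k}$ lost at step $k$ is orthogonal to the part lost earlier. Fact A and induction give
$$\omega_j\|(I-\Gamma_k^{\mathsf T}\Gamma_k)u_j^{\otimes k}\|^2\le2k\tau\|u_j\|^{2k}.$$
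Let $M=\sum_j\omega_ju_j^{\otimes t}(u_j^{\otimes t})^{\mathsf T}$. Using (2),
$$\|G_t^{\mathsf T}\hat M_tG_t-M\|\le\tau^2+2\sum_j\sqrt{2t\tau\omega_j}\,\|u_j\|^{2t}\le\tau^2+2T\,101^{2t}\sqrt{2t\tau}.$$
Choose $\tau$ so that this is at most $\tau_1^2$, where $\tau_1=w\gamma^2/2$. Define $\Gamma=\Gamma_t$ as above, but with threshold $\tau_1$. The range of $M$ consists of symmetric tensors, so Fact A applied to $M$ gives both conclusions. The recursion evaluates $\Gamma$ on a rank-one tensor one factor at a time. □

Next we extract approximate centers from this span. This step uses neither samples nor weights.

**Lemma 5** *From $\Gamma$, one can compute in polynomial time a list of at most $2^{13t}$ points such that every $\theta_j$ with $d_j\le R$ is within $R/2000$ of the list. The failure probability can be made any inverse polynomial.*

**Proof:** Choose a uniformly random row $\phi$ of $\Gamma$ and independent standard Gaussian vectors $g_1,\dots,g_{t-1}$. Compute the vector $\phi(g_1,\dots,g_{t-1},\cdot)$, rescale it to the form $(1,y)$, and call $z+Ry$ a *candidate*. If $\Gamma$ has no rows, the list is empty.

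Fix $j$ with $d_j\le R$, and put $\delta=10^{-5}$. We claim that a candidate is within $7\delta R$ of $\theta_j$ with probability at least $p=2^{-12t}/(2T)$.

Let $u=u_j/\|u_j\|$. By Lemma 4, some row $\phi$ has $\langle\phi,u^{\otimes t}\rangle^2\ge1/(2T)$. Condition on choosing it. Let $v$ and $v'$ be the contractions of its symmetric part and of the remainder. Write $v=v_0u+v_\perp$ with $v_\perp\perp u$, and set $X=\delta^2v_0^2-\|v_\perp\|^2$.

Work in an orthonormal basis whose zeroth vector is $u$. Let $\pi_k$ be the sum of the squared entries of the symmetric part that have exactly $k$ nonzero indices. Then $\sum_k\pi_k\le1$ and $\pi_0\ge1/(2T)$.

Let $\mathbf E'$ denote expectation when each $g_b$ has variance $3/2$, instead of $1$, along $u$. By symmetry, a fraction $k/t$ of $\pi_k$ comes from entries whose last index is nonzero. Distinct monomials in the $g_b$ are orthogonal, so
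$$\mathbf E'X=\sum_k\pi_k\Big(\frac32\Big)^{t-k}\Big[\frac23\delta^2\Big(1-\frac kt\Big)-\frac kt\Big].$$
The bracket is nonnegative for $k\le\delta^2t/4$ and is always at least $-1$. As $t$ is a large multiple of $\log T$,
$$\mathbf E'X\ge\Big(\frac32\Big)^t\Big[\frac{\delta^2}{3T}-\Big(\frac23\Big)^{\delta^2t/4}\Big]\ge2.$$

Now return to standard Gaussians. The likelihood ratio of the two laws has $L^2$ norm $(4/3)^{(t-1)/4}$. Also $X\le v_0^2$, and Gaussian hypercontractivity gives $\|v_0^2\|_{L^4}\le7^t$. By Hölder's inequality,
$$1\le\mathbf E'[X\mathbf 1_{X\ge1}]\le8^t\Pr[X\ge1]^{1/4}.$$
Further, $\mathbf E\|v'\|^2\le\gamma^2$. So with probability at least $2^{-12t}/2$, both $X\ge1$ and $\|v'\|\le1$.

On this event $\|v_\perp+v'\|\le2\delta|v_0|$. Since $\|u_j\|\le\sqrt2$, a multiple of $v+v'$ is within $3\delta$ of $u_j$. Normalizing its first coordinate leaves an error of at most $6\delta/(1-3\delta)\le7\delta$. This proves the claim.

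Draw polynomially many candidates. Call one *popular* if at least a fraction $p/2$ of all candidates lie within $14\delta R$ of it. Output a maximal set of popular candidates with pairwise distances above $28\delta R$. It has at most $2/p\le2^{13t}$ points. By the claim and a Chernoff bound, $\theta_j$ is within $7\delta R$ of a popular candidate. It is therefore within $35\delta R<R/2000$ of the output. □

The lists computed along a path supply the directions needed to filter at its end.

**Lemma 6** *Suppose a round starts with $|Z|\le T$ and with every $\theta_j$ within $\rho$ of $Z$. Then all filters of the round are valid.*

**Proof:** We first show that for all $\lambda$ and all $y>0$,
$$\Pr\nolimits_j\big[\,|\xi(z,e)-\lambda|>14\|\theta_j-z-\lambda e\|+y\,\big]\le(s/y)^{8t}.\tag{3}$$
We may assume $y\ge s\ge28$. By (P1), at most $2t$ of the $\xi_b$ have mean further than $14(\|\theta_j-z-\lambda e\|+1)$ from $\lambda$, and at most $2t$ have variance above $8C_0t$. On the event in (3), at least $4t$ of the others deviate from their means by more than $y/2$. By independence and Chebyshev's inequality, this has probability at most $2^{16t}(32C_0t/y^2)^{4t}=(s/y)^{8t}$.

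Now induct on the depth. Let $z_0,\dots,z_l=z$ be a path whose earlier filters are valid. If $d_j\le R_l$, apply (3) to each test with $\lambda=0$ and $y=R_k/10$. Since $R_k\ge2^{l-k}\cdot40s$, the probability of failing any test is at most
$$\sum_{k\le l}2^{13t}(10s/R_k)^{8t}\le2\cdot2^{-3t}\le\tfrac12.$$

For the second condition we may assume $d_j\ge100R_l$. Let $k$ be the first index with $\|\theta_j-z_k\|>R_k$. Some $z'\in Z_k$ is within $R_k/1000$ of $\theta_j$. For $k=0$ this is the hypothesis, and otherwise it is Lemma 5 at $z_{k-1}$.

Since $\|z-z_k\|\le R_k/2$, we have $d_j\ge R_k/2$, and hence $\|z'-\theta_j\|\le d_j/500$. The test in the direction of $z'$ has threshold at most $0.34d_j$, whereas $\lambda=\|z'-z\|\ge0.998d_j$. By (3) with $y=d_j/2$, this test is passed with probability at most $(2s/d_j)^{8t}\le(100R_l/d_j)^{8t}$. □

Small weights weaken the pruning by the factor $K$. The trees compensate by growing deeper, and their size remains polynomial.

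**Lemma 7** ZOOM-FEATURES *runs in polynomial time, and the following hold with probability $0.99$. All its filters are valid. Every $\theta_i$ is within $r/1000$ of a depth-$h$ node of the last round. The output $Z$ has at most $T$ points and is within Hausdorff distance $201Kr$ of $\{\theta_1,\dots,\theta_T\}$.*

**Proof:** Assume the hypothesis of Lemma 6, which holds initially. By Lemma 5, each $\theta_i$ has a path along which $\|\theta_i-z_k\|\le R_k/1000$. The last node of this path has $\mathbf E\chi\ge w/2$, so it is kept.

Conversely, a kept node has $\mathbf E_j\chi\ge w/4$ for some $j$. By validity it is within $100KR_h$ of $\theta_j$. Thus the new $Z$ has at most $T$ points, and every $\theta_i$ is within $201KR_h\le\rho/2$ of it. The hypothesis is restored for the next round.

There are logarithmically many rounds, and the last has $R_h=r$. Each round has at most $2T\,2^{13th}\le2T(804000K)^{13t}\le e^{O(t)}w^{-2}$ nodes. A union bound over these nodes covers the failures in Lemma 5. □

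It remains to show that the features distinguish the components. For this we need interpolating functions with rapidly decaying Taylor coefficients.

**Lemma 8** *Suppose the $N(\theta_j,\alpha I)$ have condition number at most $\kappa$. Put $q=\lceil\log_2(16T\kappa)\rceil$ and $\Omega=13\sqrt{q/\alpha}$. For each $i$ there is a series $F(v)=\sum_k\langle c_k,v^{\otimes k}\rangle$ such that*
$$\|c_k\|\le\kappa\sqrt T\,\Omega^k/k!,\qquad F(0)=1,\qquad|F(\theta_j-\theta_i)|\le\frac1{16T}\ \text{ for }j\ne i.$$

**Proof:** Write $v_j=\theta_j-\theta_i$. By the Hahn–Banach theorem there is a function $\varphi$ with $|\varphi|\le\kappa$ whose mean under $N(\theta_j,\alpha I)$ is $\mathbf 1_{i=j}$. Let $G(v)$ be its mean under $N(\theta_i+v,\alpha I)$. The Hermite generating function gives
$$G(v)=\sum_\nu\hat\varphi(\nu)\,(v/\sqrt\alpha)^\nu/\sqrt{\nu!},\qquad\sum_\nu\hat\varphi(\nu)^2\le\kappa^2,$$
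where $\nu$ runs over multi-indices. So the symmetric coefficient tensor of degree $k$ has norm at most $\kappa\alpha^{-k/2}/\sqrt{k!}$.

Let $G_q$ be the truncation of $G$ at degree $q$. Its coefficients have norm at most $\kappa(q/\alpha)^{k/2}/k!$. Put $a=\sqrt{\alpha q}/4$. These two bounds give
$$|G(v)-G_q(v)|\le\kappa2^{-q}\ \text{ if }\|v\|\le a,\qquad|G_q(v)|\le\kappa e^{q/4}(\|v\|/a)^q\ \text{ if }\|v\|\ge a.$$

Let $W(v)=\operatorname{sinc}(3\|v\|/a)^q$, where $\operatorname{sinc}y=(\sin y)/y$. Then $|W(v)|\le\min(1,a/(3\|v\|))^q$. In both ranges, $|G_q(v_j)W(v_j)|\le\kappa2^{-q}\le1/(16T)$ for $j\ne i$. Also $G_q(0)W(0)=1$.

We have $W(v)=\mathbf E\cos(X\|v\|)$ for a sum $X$ of $q$ uniform variables, with $|X|\le12\sqrt{q/\alpha}$. So the coefficient of $\|v\|^{2l}$ in $W$ is at most $(12\sqrt{q/\alpha})^{2l}/(2l)!$ in absolute value.

At the points $v_j$ we may replace $\|v\|^{2l}$ by $\langle P_l,v^{\otimes2l}\rangle$, where $P_l$ is the projector onto $\mathrm{span}_j\{v_j^{\otimes l}\}$. As a tensor, $P_l$ has norm at most $\sqrt T$. Multiplying the resulting series by $G_q$ gives $F$, and the binomial theorem gives the bound on $c_k$. □

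**Lemma 9** *Under the hypothesis of Lemma 8, let $\alpha\le1$ and let $t$ be at least a large constant times $\alpha^{-1}\log(T\kappa)$. Then each $\mathbf E_j\|\Psi\|^2$ is polynomial, and the matrix with columns $\mathbf E_j\Psi$ has $T$-th singular value at least $e^{-t}$.*

**Proof:** The first claim follows from (P2), (2) and Lemma 7. For the second, note that $r=O(\sqrt t)$, so the choice of $t$ ensures
$$\kappa\sqrt T\,e^{2000\Omega r}\le e^{t/10}.$$

Fix $i$ and a last-round node $z$ of depth $h$ within $r/1000$ of $\theta_i$. Let $F_t$ be the truncation of $F$ at degree $t$, and put $v_j=\theta_j-\theta_i$. There are two cases.

- If $\|v_j\|\le1000r$, then $|F(v_j)-F_t(v_j)|\le\kappa\sqrt T\,2^{-t}e^{2\Omega\|v_j\|}\le1/(32T)$.
- If $\|v_j\|>1000r$, then $|F_t(v_j)|\le(2\|v_j\|/r)^t$ and $\mathbf E_j\chi\le(200r/\|v_j\|)^{8t}$. Their product is at most $(400/5^7)^t\le1/(32T)$.

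A single linear map of norm at most $2r$ sends every $u_j$ to $v_j$, and the first coordinate of $u_j$ is $1$. Hence $F_t(v_j)=\langle p_i,u_j^{\otimes t}\rangle$ for a tensor $p_i$ with $\|p_i\|\le\sum_k\|c_k\|(2r)^k\le e^{t/10}$.

Let $H_{ij}=\langle\Gamma p_i,\mathbf E_j[\chi\Gamma Y_t]\rangle$. By Lemma 4, (P2) and (2),
$$|H_{ij}-\mathbf E_j[\chi]\,F_t(v_j)|\le e^{t/10}(\gamma+101^t\zeta)\le\frac1{32T}.$$
So $H_{ii}\ge\frac12-\frac1{64}$, and $|H_{ij}|\le1/(8T)$ for $j\ne i$. The least singular value of $H$ is therefore at least $1/4$. Finally, $H$ is obtained by multiplying the matrix of means by a matrix of norm at most $\sqrt Te^{t/10}$. □

### 4.2 Building Probes from Samples

We begin with the case in which all of $\mathcal C$ is spread. Rescale so that $\sigma_*=1$.

**Lemma 10** *Suppose every vector in $\mathcal C$ has spread $8$. In polynomial time one can find $\hat\mu$ and a matrix $U$ with $m<T$ orthonormal columns such that*
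$$\mu_j-\hat\mu=U\theta_j+r_j,\qquad\|r_j\|\le\eta,\qquad\|\theta_j\|\le\sigma_{\max}/\sqrt w+1.$$
*Every unit vector in the range of $U$ is within $\eta$ of $\mathcal C$.*

**Proof:** Let $\bar\mu$ be the mean of the mixture and let $\hat\mu$ be an estimate of it. The matrix $M=\sum_jw_j(\mu_j-\bar\mu)(\mu_j-\bar\mu)^{\mathsf T}$ has range $\mathcal C$. For $f\ne g$ and independent samples $x,y$,
$$M_{fg}=\tfrac12\mathbf E[(x^f-y^f)(x^g-y^g)].$$
The two factors are independent given the components of $x$ and $y$. So this statistic has polynomial second moment.

Estimate the off-diagonal entries of $M$, with error matrix $E$. Choose the diagonal to minimize the nuclear norm $\|\cdot\|_*$, which is a convex program. The result is $\hat M=M+E+D$, where $D$ is diagonal and $\|M+D\|_*\le\|M\|_*+2\|E\|_*$. An approximate minimizer only adds its tolerance to this bound.

Let $P$ project onto $\mathcal C$. The spread gives $P_{ff}\le1/8$, so $\|PDP\|_*\le\|D\|_*/8$. Pairing with $\operatorname{sign}D$ gives $\|(I-P)D(I-P)\|_*\ge\frac58\|D\|_*$. Therefore
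$$\|M+D\|_*\ge\|M+PDP\|_*+\|(I-P)D(I-P)\|_*\ge\|M\|_*+\tfrac12\|D\|_*.$$
Thus $\|D\|_*\le4\|E\|_*$, and $\hat M$ can be made as accurate as required. Apply Fact A and set $\theta_j=U^{\mathsf T}(\mu_j-\hat\mu)$. □

To estimate a tensor power, we draw disjoint blocks of coordinates afresh for each sample. A potential function ensures that the unused coordinates always span the subspace well.

**Lemma 11** *Suppose every vector in $\mathcal C$ has spread $1600t$. With probability $0.99$, one can build probes on three disjoint groups of coordinates, all with the points $\theta_j$ of Lemma 10.*

**Proof:** Subtract $\hat\mu$ from all samples, and let $a_f$ be the rows of $U$. For small $\eta$, Lemma 10 gives $\|a_f\|^2\le\ell:=1/(400t)$. Each component has directional variances at most $\sigma_{\max}^2/w$, so its variance along the range of $U$ is at most $(1+\eta\sigma_{\max}/\sqrt w)^2\le2$.

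Divide the coordinates at random into six parts. By Fact B, with probability $0.99$ every part $\mathcal P$ has $K_{\mathcal P}\succeq I/12$. Each probe uses two parts, $\mathcal Q$ and $\mathcal P$.

*Construction of (P1).* Let $v=Ue$. Since $\|v_{\mathcal Q}\|^2\ge1/12$ and $(v^f)^2\le\ell$, we can greedily choose $16t$ disjoint sets $B_b\subseteq\mathcal Q$ with $1/(384t)\le\|v_{B_b}\|^2\le1/(192t)$. Put
$$\xi_b=\langle v_{B_b},(x-Uz)_{B_b}\rangle/\|v_{B_b}\|^2.$$
With $y=U(\theta_j-z-\lambda e)+r_j$, Cauchy–Schwarz gives $(\mathbf E_j\xi_b-\lambda)^2\le384t\|y_{B_b}\|^2$. The variances sum to at most $2(384t)^2$. Averaging over $b$ proves (P1).

*Construction of (P2).* We generate $y_1,\dots,y_k$ in turn. Let $\mathcal U\subseteq\mathcal P$ be the coordinates used so far, and put
$$\mathcal R=\mathcal P\setminus\mathcal U,\qquad\Phi(\mathcal U)=\operatorname{tr}\exp(K_{\mathcal U}/\ell),\qquad p=1/(400t).$$
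Draw $B\subseteq\mathcal R$ by including each coordinate independently with probability $p$. Replace $B$ by $\emptyset$ if $\Phi(\mathcal U\cup B)>6e^{2p/\ell}\Phi(\mathcal U)$. After at most $2t$ steps,
$$\|K_{\mathcal U}\|\le\ell\log\Phi(\mathcal U)\le\ell(\log T+2t\log6)+4tp\le1/24.$$
So $K_{\mathcal R}\succeq I/24$ always holds.

Adding one coordinate multiplies $\Phi$ by at most $e$. By Fact B and Markov's inequality, a draw conditioned to contain $f$ is discarded with probability at most $e/6<1/2$. Hence the probability $p_f$ that the final $B$ contains $f$ lies in $[p/2,p]$.

Independently for each $f$, let $N_f$ count fresh repetitions of this drawing rule until one contains $f$. Then $\mathbf EN_f=1/p_f$ and $\mathbf EN_f^2\le8/p^2$. Set
$$y_b=K_{\mathcal R}^{-1}\sum_{f\in B}N_f\,a_f\,(x^f-\langle a_f,z\rangle),$$
and add $B$ to $\mathcal U$.

Condition on the component $j$ and on all earlier steps. The coordinates in $\mathcal R$ are still unread, so the mean of $y_b$ is within $24\eta$ of $\theta_j-z$.

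To bound $\mathbf E\langle v,y_b\rangle^2$ for a unit vector $v$, use the draw before it is possibly discarded. This only increases the square, and it makes $\langle v,y_b\rangle$ a sum of independent terms. Put $c_f=\langle K_{\mathcal R}^{-1}v,a_f\rangle$ and $m_f=\mathbf E_jx^f-\langle a_f,z\rangle$. Then
$$\|c\|\le24,\qquad c_f^2\le24^2\ell,\qquad\sum_fc_f^2\,\mathrm{Var}_j\,x^f\le2\cdot24^2,\qquad\sum_fm_f^2\le(d_j+1)^2.$$
The mean of the sum is at most $2\sum_f|c_fm_f|=O(d_j+1)$ in absolute value. Its variance is at most $\frac8p\sum_fc_f^2(\mathrm{Var}_j\,x^f+m_f^2)=O(t+d_j^2)$.

Thus $g_b=(1,y_b/R)$ has conditional second-moment matrix at most $VI$, where $\|u_j\|^2\le V=O(\|u_j\|^2)$. Let $Y_k=g_1\otimes\dots\otimes g_k$. Conditioning one factor at a time gives $\mathbf E_j\langle\phi,Y_k\rangle^2\le V^k\|\phi\|^2$. By this bound and Cauchy–Schwarz,
$$\|\mathbf E_jY_k-\mathbf E_jY_{k-1}\otimes u_j\|\le24\eta V^{(k-1)/2}.$$
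Summing these errors proves (P2) for small $\eta$. □

We turn to product distributions on $[0,1]^n$. The next two lemmas assume nothing about the centers. The first shows that the cross-covariance matrix used in [CR08a] gives a linear model outside a small *unknown* set.

**Lemma 12** *Let $\mathcal F$ contain each coordinate independently with probability $1/3$, and let $\ell<1$ be inverse polynomial. Except with probability $1/300$, one can compute $\hat\mu\in[0,1]^n$, multipliers $\beta_f\in(0,1]$ for $f\in\mathcal F$, and a matrix $U$ with at most $T$ orthonormal columns, with the following properties. At most $4T/\ell$ multipliers differ from $1$, and the rows of $U$ satisfy $\|a_f\|^2\le\ell$. The vector $\tilde x=(\beta_f(x^f-\hat\mu^f))_{f\in\mathcal F}$ satisfies*
$$\mathbf E_j\tilde x=U\theta_j+r_j+h_j,\qquad\|r_j\|\le\eta,\qquad\|\theta_j\|\le\sqrt{n/w},$$
*where all the $h_j$ are supported on one set $H$ of at most $300T$ coordinates.*

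**Proof:** Let $\mathcal G$ be the complement of $\mathcal F$, and let $A_{fj}=\sqrt{w_j}(\mu_j^f-\bar\mu^f)$. Call $f$ *exposed* if row $f$ of $A$ is not a combination of the rows in $\mathcal G\setminus\{f\}$ with coefficient vector of norm at most $1$. This event does not depend on the group to which $f$ belongs.

An exposed $f\in\mathcal G$ has leverage above $1/2$ in $A_{\mathcal G}$. Leverages sum to at most $T$, so there are at most $2T$ such coordinates. It follows that the set $H$ of exposed coordinates in $\mathcal F$ has expected size at most $T$. Markov's inequality bounds $|H|$.

The cross-covariance matrix of $\mathcal F$ and $\mathcal G$ is $N=A_{\mathcal F}A_{\mathcal G}^{\mathsf T}$. Estimate it to within $\tau^2$, and let $U_0$ hold the top $T$ left singular vectors of the estimate. Then $\|(I-U_0U_0^{\mathsf T})N\|\le2\tau^2$.

Cut the singular values of $A_{\mathcal G}$ at $\tau$. This splits the $j$-th standard basis vector of $\mathbf R^T$ orthogonally as $A_{\mathcal G}^{\mathsf T}c+e'$, with $\|c\|\le1/\tau$ and $\|A_{\mathcal G}e'\|\le\tau$. Hence
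$$\sqrt{w_j}(\mu_j-\bar\mu)_{\mathcal F}=Nc+A_{\mathcal F}e'.$$
The first term has norm at most $\sqrt n$ and is within $2\tau$ of the range of $U_0$. The second has entries of size at most $\tau$ outside $H$. For small $\tau$ and an accurate estimate $\hat\mu$ of $\bar\mu$, we get $(\mu_j-\hat\mu)_{\mathcal F}=U_0\vartheta_j$ outside $H$, up to an error of norm $\eta/2$. Here $\|\vartheta_j\|\le\sqrt{n/w}$.

It remains to shorten the rows $b_f$ of $U_0$. Start with all $\beta_f=1$, and put $\lambda=\eta^2w/(4n)$ and $M=\lambda I+\sum_f\beta_f^2b_fb_f^{\mathsf T}$. While some score $\beta_f^2b_f^{\mathsf T}M^{-1}b_f$ exceeds $\ell/2$, halve that $\beta_f^2$.

Each step multiplies $\det M$ by at most $1-\ell/4$, so there are $O(T\ell^{-1}\log(2/\lambda))$ steps. A step at most halves its own score and lowers no other score. Every changed coordinate therefore keeps a score of at least $\ell/4$. The scores sum to at most $T$, so at most $4T/\ell$ coordinates change.

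Let $U$ hold the left singular vectors of $\operatorname{diag}(\beta)U_0$ with squared singular value at least $\lambda$. Each $\|a_f\|^2$ is at most twice the score of $f$. Set $\theta_j=U^{\mathsf T}\operatorname{diag}(\beta)U_0\vartheta_j$. The discarded directions add an error of at most $\sqrt\lambda\|\vartheta_j\|\le\eta/2$. □

A sparse random set of coordinates avoids $H$, but gives a noisy estimate of $\theta_j$. A tensor product of such estimates would have variance $T^{\Theta(t)}$. The next lemma avoids this cost by using the noisy estimate in only a few factors.

**Lemma 13** *For $\mathcal F$ as in Lemma 12, with probability $0.99$ one can build a probe on $\mathcal F$ such that, for some set $E$ of $O(T^4t^3)$ coordinates and all $i,j$,*
$$\|\theta_i-\theta_j\|\ge\|(\mu_i-\mu_j)_{\mathcal F\setminus E}\|-2\eta.$$

**Proof:** Put $Q=Tt$, and apply Lemma 12 with $\ell=(C_1Q)^{-3}$ for a large constant $C_1$. The stated inequality holds when $E$ consists of $H$ and the reweighted coordinates.

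Divide $\mathcal F$ at random into $18t$ blocks $B$. Mark each coordinate independently with probability $1/(10^5T)$, and let $B'$ be the marked part of $B$. Except with probability $0.003$, no coordinate of $H$ is marked. By Fact B, except with probability $0.001$, all blocks satisfy $\|K_B^{-1}\|\le36t$ and $\|K_{B'}^{-1}\|=O(Q)$.

For each block define
$$y=K_{B'}^{-1}\sum_{f\in B'}a_f\tilde x^f,\qquad\bar y=K_B^{-1}\sum_{f\in B}a_f\big(\tilde x^f+\psi(\langle a_f,y\rangle)\big),$$
where $\psi(v)=\operatorname{sign}(v)\max(|v|-3,0)$. Under $D_j$, the pairs $(y,\bar y)$ of different blocks are independent.

*The noisy estimate.* We have $\|\mathbf E_jy-\theta_j\|=O(\sqrt Q\eta)$. By Hoeffding's inequality, $\langle v,y-\theta_j\rangle$ has $L^6$ norm $O(\sqrt Q\|v\|)$ for every $v$. Put $X_f=\langle a_f,y-\theta_j\rangle$.

*The precise estimate.* Write
$$\bar y-\theta_j=K_B^{-1}\sum_{f\in B}a_f(\tilde x^f-\mathbf E_j\tilde x^f)+K_B^{-1}\sum_{f\in B}a_f\varepsilon_f,$$
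where $\varepsilon_f=\mathbf E_j\tilde x^f-\langle a_f,\theta_j\rangle+\psi(\langle a_f,y\rangle)$. The first term has mean zero and covariance at most $9tI$. We bound the $L^2$ norm of the second term in two parts.

- For $f\in H$, the bounds $|\tilde x^f|\le1$ and $|\psi(v)-v|\le3$ give $|\varepsilon_f|\le4+|X_f|$. These coordinates contribute $O(t|H|\sqrt\ell)=O(Q\sqrt\ell)$.
- For $f\notin H$, we have $|\langle a_f,\theta_j\rangle|\le2$, so $|\varepsilon_f|\le|r_j^f|+|X_f|^3$. Also $\sum_f\mathbf E_jX_f^6=O(Q^3\ell^2T)$. The map $\varepsilon\mapsto K_B^{-1}\sum_{f\in B}a_f\varepsilon_f$ has norm at most $6\sqrt t$. These coordinates contribute $O(\sqrt t\eta+Q^2\ell)$.

For large $C_1$ and small $\eta$, the total is at most $Q^{-1/2}$. Hence $\|\mathbf E_j\bar y-\theta_j\|\le Q^{-1/2}$, and $\bar y$ has covariance $O(t)I$. Taking $\xi_b=\langle e,\bar y_b-z\rangle$ on $16t$ of the blocks gives (P1).

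*The truncated expansion.* On the other $2t$ blocks, put $g_b=(1,(\bar y_b-z)/R)$ and $g'_b=(0,(y_b-\bar y_b)/R)$. For $J\subseteq\{1,\dots,k\}$, let $Y_J$ be the tensor product with factor $g'_b$ for $b\in J$ and $g_b$ otherwise. Let $q\ge0$ be the least integer with $16^tQ^{-(q+1)/2}\le\zeta/2$, and define
$$Y_k=\sum_{|J|\le q}Y_J.$$

The sum over *all* $J$ equals $\bigotimes_b(1,(y_b-z)/R)$. For small $\eta$, its mean is within $\frac\zeta2\|u_j\|^k$ of $u_j^{\otimes k}$. By independence of the blocks,
$$\|\mathbf E_jY_J\|\le Q^{-|J|/2}(2\|u_j\|)^k,\qquad\mathbf E_j\langle\phi,Y_J\rangle^2\le e^{O(k)}Q^{|J|}\|u_j\|^{2k}.$$
The omitted terms therefore add a bias of at most $4^kQ^{-(q+1)/2}\|u_j\|^k\le\frac\zeta2\|u_j\|^k$. By minimality of $q$, $Q^q\le(2\cdot16^t/\zeta)^2$. So the retained sum has second moment at most $e^{O(t)}\zeta^{-2}\|u_j\|^{2k}$ in every direction. This is (P2). □

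### 4.3 The Combined Analysis

**Proof:** (Of Theorem 1) Part 1 follows from Lemma 10 and the variance bound at the start of the proof of Lemma 11. For part 2, run ZOOM-FEATURES on one probe of Lemma 11 and output $\hat\mu+UZ$. By Lemma 7, the Hausdorff distance is at most $201Kr+\eta=O(\sqrt t\,w^{-1/(8t)})$. □

**Proof:** (Of Theorem 2) We first obtain three probes to which Lemma 9 applies.

*Case 1.* Use Lemma 11. The densities $N(\mu_j-\hat\mu,\alpha I)$ and $N(U\theta_j,\alpha I)$ are within $\eta/\sqrt\alpha\le1/(2\kappa)$ in $L^1$. An isometric embedding of the centers does not change the condition number. So the $N(\theta_j,\alpha I)$ have condition number at most $2\kappa$.

*Case 2.* Put $\delta_f=\min(1,|\mu_i^f-\mu_j^f|/\sigma)$ for a given pair $i\ne j$.

If the components are Gaussian, replace $x^f$ by $(1+\cos(\omega_fx^f+\varphi_f))/2$. The numbers $\omega_f\in[0,1/\sigma]$ and $\varphi_f\in[0,2\pi]$ are independent, uniform, and chosen once. The two characteristic functions at $\omega_f$ have modulus at least $e^{-1/2}$. They therefore differ by at least
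$$2e^{-1/2}\,|\sin(\omega_f(\mu_i^f-\mu_j^f)/2)|.$$
So, with constant probability over $\omega_f$ and $\varphi_f$, the new means differ by at least $c_1\delta_f$, for an absolute constant $c_1\in(0,1)$. Components on $[0,1]^n$ are left unchanged.

Assign the coordinates independently to three groups, and fix one group $\mathcal F$. Call $f$ *useful* if $f\in\mathcal F$ and its new means differ by at least $c_1\delta_f$. These events are independent, each with probability at least an absolute constant $p_0$.

Sort the $\delta_f$ in decreasing order. By Chernoff and union bounds, with probability $0.99$ the following holds for all pairs and groups: for every $k\ge S$, at least $p_0k/2$ of the first $k$ coordinates are useful.

Apply Lemma 13. For large $C$ we have $|E|\le p_0S/4$, so at least $p_0k/4$ of those coordinates lie outside $E$. Summation by parts gives
$$\sum_{f\text{ useful},\ f\notin E}\delta_f^2\ \ge\ \frac{p_0}4\Big(S\delta_S^2+\sum_{k>S}\delta_k^2\Big)\ \ge\ \frac{p_0}4\min(S,\Delta).$$
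The squared distances between the $\theta_j$ are thus at least an absolute constant times $\min(S,\Delta)$. By (1), Lemma 9 applies with $t=O(L)$.

*Recovery.* In both cases the three feature maps read disjoint coordinates and use independent coins. Hence
$$\mathbf E[\Psi^1\otimes\Psi^2\otimes\Psi^3]=\sum_jw_j\,\mathbf E_j\Psi^1\otimes\mathbf E_j\Psi^2\otimes\mathbf E_j\Psi^3,$$
and the entries of the random tensor have polynomial second moments. By Lemma 9 and Fact C, we recover the $T$ terms to any inverse-polynomial accuracy. The first coordinate of each $\Psi^a$ is $1$, so these terms contain $w_j$ and $w_j\mathbf E_j\Psi^a$ as entries.

For a coordinate $f$, choose a group $a$ that does not contain it. For any function $\varphi$ of the original coordinate,
$$\mathbf E[\varphi(x^f)\Psi^a]=\sum_j\mathbf E_j[\varphi(x^f)]\;w_j\mathbf E_j\Psi^a.$$
This linear system has least singular value at least $we^{-t}$. It yields all the $\mathbf E_j\varphi(x^f)$ whenever $\varphi$ has polynomial second moments. Taking $\varphi(x^f)=x^f-\hat\mu^f$ gives the centers in case 1 and for bounded components.

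For the distribution functions, draw polynomially many fresh values of $x^f$. By uniform convergence of the empirical distribution function, each open interval into which they cut the line has mixture mass at most $w\epsilon/2$. Its mass under each $D_j$ is then at most $\epsilon/2$. It now suffices to use the indicators of $x^f\le v$ and $x^f<v$ at every drawn value $v$.

For a Gaussian marginal, read off from the estimated distribution function the quantiles corresponding to the mean and to the mean plus one standard deviation. Uniform error $\epsilon'$ gives both parameters to within $O(\epsilon')$ standard deviations. Taking $\epsilon'$ to be a small multiple of $\epsilon/n$ gives the remaining centers. The failure probabilities of all the steps sum to at most $0.1$. □

**Proof:** (Of Corollary 3) Apply Theorem 2, using (1) in the first situation. In both situations $L=O((1+1/c)\log T)$.

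For a binary or Gaussian marginal, accuracy $\epsilon'$ in the proof above gives total variation error $O(\epsilon')$. These errors add over the coordinates, so a small multiple of $\epsilon/(nT)$ makes $\sum_i\|w_iD_i-\hat w_i\hat D_i\|_{L^1}\le\epsilon/2$ and gives each $D_i$ to within $\epsilon$.

Under the true and estimated mixtures, the error of any classifier differs by at most this sum. The Bayes classifier of the estimated mixture is therefore within $\epsilon$ of optimal. □

## References

[AHK12] A. Anandkumar, D. Hsu, and S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

[AM05] D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.

[BCMV14] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014. arXiv:1311.3651.

[BKS15] B. Barak, J. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

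[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[CM19] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.

[CR08a] K. Chaudhuri and S. Rao. Learning mixtures of product distributions using correlations and independence. *COLT*, 2008.

[CR08b] K. Chaudhuri and S. Rao. Beyond Gaussians: spectral methods for learning mixtures of heavy-tailed distributions. *COLT*, 2008.

[DK20] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[DK24] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[DKS18] I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

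[FOS05] J. Feldman, R. O'Donnell, and R. Servedio. Learning mixtures of product distributions over discrete domains. *FOCS*, 2005.

[HL18] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[JO14] P. Jain and S. Oh. Learning mixtures of discrete product distributions using spectral decompositions. *COLT*, 2014.

[KKLZ26] A. Kalavasis, P. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

[KSS18] P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[LL22] J. Li and A. Liu. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[MSS16] T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[RR07] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

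[RV17] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[SCPW12] J. Saunderson, V. Chandrasekaran, P. Parrilo, and A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.

[SW15] T. Schramm and B. Weitz. Symmetric tensor completion from multilinear entries and learning product mixtures over the hypercube. arXiv:1506.03137, 2015.

[TH26] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
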